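\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E_{Q}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wto}{\overset{w}{\longrightarrow}}

\title{State Evolution from a Gibbs Sample and Explicit CLTs for\\ Pseudolikelihood in the Sherrington--Kirkpatrick Model}
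\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one sample $\si$ from the Sherrington--Kirkpatrick model with Gaussian coupling matrix $A$, at any inverse temperature $\beta>0$ and any external field $B$. Our main result determines the limiting joint empirical law of the vectors obtained from $\si$ by a fixed number of multiplications by $A$ and bounded smooth coordinatewise maps. The limit is \emph{deterministic}, even when replica symmetry is broken. It is a Gaussian state evolution tilted by an explicit functional of the Parisi measure. The result holds for the unperturbed model, with exponentially small error probability. We deduce that the joint maximum pseudolikelihood estimator of $(\beta,B)$ is asymptotically Gaussian for almost every sequence of couplings, with no random scale, and we give its covariance in terms of the Parisi diffusion. We also obtain the limiting distribution of the local fields at every positive temperature and, when $B=0$, in the ground state. The proof combines a cavity computation with the log-concavity of the couplings given the sample.
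\end{abstract}

\noindent\textbf{MSC:} Primary 82B44, 62F12; secondary 60F05.\\
\textbf{Keywords:} Conditional centering, local fields, Parisi measure, pseudolikelihood, state evolution.

\section{Introduction}

Pseudolikelihood \cite{Besag} is a standard way to fit a dependent random field to one observation. Its score is a sum of conditionally centered terms, and such sums satisfy limit theorems without mixing assumptions. Comets and Jan\v zura \cite{CJ} proved this on lattices. Deb \cite{Deb} proved it for sparse and dense interactions with bounded absolute row sums, where the limit is in general a Gaussian \emph{scale mixture}. For dense Ising models, \cite[Theorem 5.2]{Deb} expresses the covariance of the maximum pseudolikelihood estimator (MPLE) through the optimizer of the variational formula for the free energy, assuming that it is unique. With two optimizers the scale can be random \cite[Section 5.1.3]{Deb}.

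Spin glasses are the natural test of this picture. Their couplings are not absolutely summable, and at low temperature their Gibbs measures are expected to split into many states with random weights. Does the scale then stay random? Can it still be read off from the variational problem for the free energy? This paper answers both questions for the Sherrington--Kirkpatrick (SK) model.

Let $A=A_N$ be symmetric with zero diagonal, with $A_{ij}=g_{ij}/\sqrt N$ for independent standard normal variables $(g_{ij})_{i<j}$. Given $A$, draw $\si\in\{-1,1\}^N$ from
\begin{equation}\label{eq:model}
G_N(\si)\propto\exp\Big(\frac\beta2\,\si^\top A\si+B\sum_{i=1}^N\si_i\Big),\qquad \beta>0,\ B\in\R .
\end{equation}
The \emph{local fields} are $m_i:=(A\si)_i$. The coordinates of the normalized pseudolikelihood score are
\begin{equation}\label{eq:T}
T_N(w):=\frac1{\sqrt N}\sum_{i=1}^N w(m_i)\big(\si_i-\tanh(\beta m_i+B)\big)
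\end{equation}
with $w(y)=y$ and $w(y)=1$. Chatterjee \cite{Cha} proved that the MPLE of $\beta$ is $\sqrt N$-consistent at zero field. Chen, Sen and Wu \cite{CSW} proved joint $\sqrt N$-consistency for $(\beta,B)$. The theory of \cite{Deb} does not apply, because $\sum_j|A_{ij}|$ is of order $\sqrt N$.

The random variance of \eqref{eq:T} is an empirical average involving $\si$, $A\si$ and a vector of the form $Af(\si,A\si)$. If $\si$ were independent of $A$, the state evolution of \cite{Bol,BM} would evaluate such averages. A low temperature sample depends on $A$ in a complicated way. Our main theorem is a state evolution for this starting point.

\subsection{Main contributions}

1. \textbf{State evolution from a Gibbs sample.} Theorem \ref{thm:main} gives the limiting empirical law of any fixed number of iterates with bounded smooth nonlinearities, started at $\si$. It holds for every $\beta>0$ and $B\in\R$, along the full sequence, and with no perturbation of \eqref{eq:model}.

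\medskip\noindent
2. \textbf{The limit law of the MPLE.}
\begin{itemize}
\item \emph{No scale mixture.} For $w$ with three bounded continuous derivatives, $T_N(w)$ has a Gaussian limit with deterministic variance (Theorem \ref{thm:clt}).
\item \emph{A Parisi formula for the covariance.} Theorem \ref{thm:mple} gives the limiting covariance of the joint MPLE at every $\beta>0$ and $B\in\R$. It is always positive definite, and it dominates the covariance reported by ordinary logistic regression.
\end{itemize}

\noindent
3. \textbf{Local fields.} Corollary \ref{cor:field} establishes the local field distribution predicted by replica theory \cite{SD,TTCSS}. For $B=0$, Theorem \ref{thm:ground} shows that the local fields of the exact ground state follow the zero temperature limit of this distribution.

\subsection{Organization}
Section \ref{sec:main} states the main result. Section \ref{sec:mple} treats pseudolikelihood and Section \ref{sec:fields} treats local fields. Section \ref{sec:overview} outlines the argument. All proofs are in the Appendix.

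\section{Main result}\label{sec:main}

We write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, and $\|\cdot\|$ for the Euclidean and operator norms. Weak convergence is denoted by $\wto$. Almost sure statements hold for any coupling of the matrices $A_N$.

Set $\xi(t)=\beta^2t^2/2$. For a probability measure $\nu$ on $[0,1]$, let $\Phi_\nu$ solve
\begin{equation}\label{eq:pde}
\partial_t\Phi_\nu+\frac{\xi''(t)}2\Big(\partial_x^2\Phi_\nu+\nu([0,t])(\partial_x\Phi_\nu)^2\Big)=0,\qquad \Phi_\nu(1,x)=\log(2\cosh x).
\end{equation}
By the Parisi formula \cite{Tal}, the limiting free energy of \eqref{eq:model} is the minimum of
\begin{equation}\label{eq:parisi}
\mathcal P(\nu):=\Phi_\nu(0,B)-\frac12\int_0^1t\,\xi''(t)\,\nu([0,t])\,dt .
\end{equation}
The minimizer $\mu$ is unique \cite{AC1} and is called the Parisi measure. Put $\Phi=\Phi_\mu$ and $K=\operatorname{supp}\mu$.

\begin{definition}[Parisi tilt]\label{def:tilt}
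Let $W$ be a standard Brownian motion on $[0,1]$ and $S$ an independent uniform sign. Set $X_t=B+\beta W_t$ and $M_t=\partial_x\Phi(t,X_t)$. Let $Q$ be the measure whose density with respect to this \emph{reference measure} is
\begin{equation}\label{eq:D}
D:=2\exp\Big(SX_1-\int\Phi(t,X_t)\,\mu(dt)\Big).
\end{equation}
For variables on this space, $\E$ is the reference expectation and $\EQ[\,\cdot\,]=\E[D\,\cdot\,]$.
\end{definition}

The average of $D$ over $S$ is $\exp(\int_0^1\mu([0,t])\,d\Phi(t,X_t))$. By \eqref{eq:pde} and It\^o's formula this is a Girsanov density. Hence $Q$ is a probability measure, under which $X$ is the \emph{Parisi diffusion}
\begin{equation}\label{eq:sde}
dX_t=\beta^2\mu([0,t])\,\partial_x\Phi(t,X_t)\,dt+\beta\,d\widetilde W_t,\qquad X_0=B,
\end{equation}
for a $Q$-Brownian motion $\widetilde W$. Moreover $M$ is a $Q$-martingale and $\EQ[S\mid X]=\tanh X_1=M_1$. Optimality of $\mu$ gives \cite{AC2,Chen}
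\begin{equation}\label{eq:self}
\EQ M_t^2=t\qquad\text{for all }t\in K .
\end{equation}
So the family $((M_t)_{t\in K},S)$ has the same inner products under $Q$ as $((W_t)_{t\in K},W_1)$ has under the reference measure. Our state evolution extends this isometry one vector at a time.

\begin{assumption}[Smooth iteration]\label{as:f}
For $k\ge1$, the function $f_k:\{-1,1\}\times\R^k\to\R$ is bounded and has bounded continuous first and second derivatives in its real arguments. It does not depend on $N$.
\end{assumption}

We consider the iteration
\begin{equation}\label{eq:iter}
u^0=\si,\qquad y^k=Au^k,\qquad u^{k+1}_i=f_{k+1}(\si_i,y^0_i,\dots,y^k_i).
\end{equation}

\begin{definition}[State evolution]\label{def:se}
Start with $U_0=S$ and $Y_0=Z_0=W_1$. For $k\ge1$, put $U_k=f_k(S,Y_0,\dots,Y_{k-1})$. Substituting the earlier steps expresses this as a smooth function $\mathcal U_k(S,Z_0,\dots,Z_{k-1})$. Adjoin a variable $Z_k$ such that, under the reference measure, $(W,Z_0,\dots,Z_k)$ is centered Gaussian and independent of $S$, with
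\begin{equation}\label{eq:cov}
\E[Z_kZ_l]=\EQ[U_kU_l]\quad(l\le k),\qquad \E[Z_kW_t]=\EQ[U_kM_t]\quad(t\in K).
\end{equation}
On the enlarged space $Q$ still has density \eqref{eq:D}. Finally set
\begin{equation}\label{eq:Y}
Y_k=Z_k+\sum_{l<k}\alpha_{kl}U_l,\qquad \alpha_{kl}:=\EQ\big[\partial_{z_l}\mathcal U_k(S,Z_0,\dots,Z_{k-1})\big].
\end{equation}
\end{definition}

Such a $Z_k$ exists. Project $U_k$ in $L^2(Q)$ onto the closed span of $(M_t)_{t\in K}$ and $(U_l)_{l<k}$, apply the isometry $M_t\mapsto W_t$, $U_l\mapsto Z_l$, and add an independent normal variable with the residual variance. Since $D$ depends only on $S$, $Z_0$ and $(W_t)_{t\in K}$, the recursion determines the $Q$-law of $(S,(W_t)_{t\in K},Z_0,Z_1,\dots)$ uniquely.

\begin{theorem}\label{thm:main}
Fix $\beta>0$, $B\in\R$ and $k\ge0$, and suppose Assumption \ref{as:f} holds. Let $\psi:\{-1,1\}\times\R^{k+1}\to\R$ be continuous with at most linear growth. For every $\delta>0$ there is $c>0$ such that, under the joint law of $(A,\si)$ and for all large $N$,
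\[
\PP\bigg(\Big|\frac1N\sum_{i=1}^N\psi(\si_i,y_i^0,\dots,y_i^k)-\EQ\,\psi(S,Y_0,\dots,Y_k)\Big|>\delta\bigg)\le e^{-cN}.
\]
\end{theorem}

If $B=0$ and $\beta\le1$, then $\mu=\delta_0$ and $D=\exp(\beta SW_1-\beta^2/2)$. The tilt then shifts $Z_k$ by $\beta S\,\EQ[U_kS]$, and we recover the state evolution of a matrix with a rank one spike. In general the tilt is nonlinear, and the second identity in \eqref{eq:cov} links each iterate to every level $t$ of the Parisi hierarchy.

\begin{remark}[Comparison with earlier work]
The state evolutions of \cite{Bol,BM,CCM} start from vectors that are independent of the matrix. Dembo and Subag \cite{DS} study Langevin dynamics from disorder dependent initial conditions in spherical models. For Ising spins, the closest results are those of Auffinger and Jagannath \cite{AJ} and Chen and Tang \cite{CT}, on spin distributions and on the Thouless--Anderson--Palmer equations. They concern \emph{generic} mixed $p$-spin models, a class that excludes \eqref{eq:model}. Theorem \ref{thm:main} treats the SK model itself, and it describes the repeated action of $A$ on the sample.
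\end{remark}

\section{Asymptotic normality of the MPLE}\label{sec:mple}

In this section $Y:=W_1$ is the limiting local field, $\tau:=\tanh(\beta Y+B)$ and $v:=1-\tau^2$.

\begin{theorem}[Conditionally centered CLT]\label{thm:clt}
Fix $\beta>0$ and $B\in\R$. Let $w:\R\to\R$ have bounded continuous derivatives of orders one, two and three. For almost every sequence $(A_N)$, we have $T_N(w)\wto N(0,\Gamma(w))$ under $G_N$, where
\begin{equation}\label{eq:Gamma}
\Gamma(w)=\EQ[w(Y)^2v]+\Big(\EQ\big[(w'(Y)-\beta\tau w(Y))v\big]\Big)^2+\beta^2\int\big(\EQ[w(Y)vM_t]\big)^2\mu(dt).
\end{equation}
\end{theorem}

In the terminology of \cite{Deb}, the first term is the quadratic variance and the other two form the interaction component. The interaction component can be negative for ferromagnets. Here it is a sum of squares.

The joint MPLE $(\hat\beta,\hat B)$ maximizes, over $(\beta',B')\in\R^2$, the function
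\[
\ell_N(\beta',B')=\sum_{i=1}^N\big\{\si_i(\beta'm_i+B')-\log\cosh(\beta'm_i+B')\big\}.
\]
With $V=(Y,1)^\top$, define
\[
\mathcal A=\EQ[vVV^\top],\qquad \eta=(\EQ v,0)^\top-\beta\,\EQ[\tau vV],\qquad \kappa_t=\EQ[M_tvV].
\]

\begin{theorem}[Joint CLT]\label{thm:mple}
Fix $\beta>0$ and $B\in\R$. Then $\mathcal A$ is positive definite. For almost every sequence $(A_N)$, the MPLE exists and is unique with $G_N$-probability tending to one, and under $G_N$,
\[
\sqrt N\begin{pmatrix}\hat\beta-\beta\\ \hat B-B\end{pmatrix}\wto N\bigg(0,\ \mathcal A^{-1}+\mathcal A^{-1}\Big(\eta\eta^\top+\beta^2\int\kappa_t\kappa_t^\top\,\mu(dt)\Big)\mathcal A^{-1}\bigg).
\]
\end{theorem}

This is the spin glass counterpart of \cite[Theorem 5.2]{Deb}, with \eqref{eq:parisi} in place of the mean-field variational problem. It needs no uniqueness or variance positivity hypothesis, and it covers the critical point $(\beta,B)=(1,0)$. A logistic regression of $\si_i$ on $m_i$ that ignores dependence reports only the term $\mathcal A^{-1}$.

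\section{Applications to local fields}\label{sec:fields}

The case $k=0$ of Theorem \ref{thm:main} and the Borel--Cantelli lemma give the following.

\begin{corollary}\label{cor:field}
For every $\beta>0$ and $B\in\R$, the measure $N^{-1}\sum_i\delta_{\beta m_i+B}$ converges weakly, almost surely, to the law at time one of the diffusion \eqref{eq:sde}.
\end{corollary}

Now let $B=0$, and let $\si^*$ maximize $\si^\top A\si$ over $\{-1,1\}^N$. It is almost surely unique up to sign. The \emph{stability} $\si_i^*(A\si^*)_i\ge0$ is half the energy cost of flipping spin $i$. Let $\pi_\beta$ be the $Q$-law of $SW_1$ at inverse temperature $\beta$, and let $h(x)=-x\log x-(1-x)\log(1-x)$.

\begin{theorem}[Ground state]\label{thm:ground}
Let $B=0$. There is a log-concave probability measure $\pi_\infty$ on $[0,\infty)$ such that
\[
\frac1N\sum_{i=1}^N\delta_{\si_i^*(A\si^*)_i}\wto\pi_\infty\qquad\text{almost surely}.
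\]
For $\beta\ge2$, the $1$-Wasserstein distance between $\pi_\beta$ and $\pi_\infty$ is at most $2\sqrt{h(1/\beta)}$.
\end{theorem}

\section{Discussion and proof overview}\label{sec:overview}

Given the couplings, the law of the spins is complicated. Given the spins, the law of the couplings is strongly log-concave at every temperature, because the log-partition function is convex in the couplings. We take the idea of conditioning on the spins from Aronow and Lopatto \cite{AL}, who combine it with the Brascamp--Lieb inequality in their quantitative Parisi formula. It is the reason that we need Gaussian couplings.

\paragraph{Road map.}
\begin{enumerate}
\item \textbf{Concentration.} Conditioning on one sample shows that empirical averages concentrate exponentially. Conditioning on two samples $\si,\si'$ shows that $\langle u^k,\si'\rangle$ is asymptotically a function of the overlap $\langle\si,\si'\rangle$ (Lemma \ref{lem:conc}). This replaces the synchronization mechanism of \cite{Pan15}, for vectors that depend on $A$.
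\item \textbf{A cavity induction.} We add higher order interactions of strength $\ep$, so that the overlaps follow a Ruelle cascade. Removing one site, as in the cavity method \cite{MPV}, expresses its iterates through Gaussian fields (Lemma \ref{lem:site}). Step 1 identifies their covariances. A cascade identity (Lemma \ref{lem:cascade}) then produces the tilt \eqref{eq:D}.
\item \textbf{Removing the perturbation.} The perturbation costs relative entropy $O(\ep N)$. For small $\ep$, this cannot substantially move an exponentially concentrated average.
\item \textbf{Inference.} A Stein argument in the manner of \cite{CJ} reduces Theorem \ref{thm:clt} to the case $k=1$ of Theorem \ref{thm:main}.
\end{enumerate}
The number of iterations is fixed throughout, and the argument gives no rate of convergence in Theorems \ref{thm:clt} and \ref{thm:mple}.

\appendix

\section{Proof of the main result}

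Constants $C$ do not depend on $N$. We use the standard bound $\PP(\|A\|>3)\le e^{-cN}$ for large $N$. We also use the \emph{Gaussian shift formula}: if $(L,x)$ is jointly Gaussian and $L$ is a centered scalar, then
\begin{equation}\label{eq:shift}
\E[e^LF(x)]=e^{\Var(L)/2}\,\E F\big(x+\Cov(L,x)\big).
\end{equation}

\subsection{A perturbed model and known results}

For $\ep\in[0,1]$ and further independent standard normal variables $g_I$, define
\[
H^\ep(\si)=\frac\beta2\si^\top A\si+B\sum_i\si_i+\sqrt\ep\,H'(\si),\qquad H'(\si)=\sum_{I\subseteq\{1,\dots,N\},\,|I|\ge3}N^{(1-|I|)/2}g_I\prod_{i\in I}\si_i .
\]
Let $g$ be the vector of all the Gaussian coefficients and $\mathcal Z(g)=\sum_\si e^{H^\ep(\si)}$. Let $\PP^\ep$ be the joint law of $g$ and of conditionally independent samples $\si^1,\si^2,\dots$ from the Gibbs measure of $H^\ep$. Put $R_{ab}=\langle\si^a,\si^b\rangle$. The iterates \eqref{eq:iter} are always computed from $A$ and $\si=\si^1$.

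Expanding $\prod_i(1+\si_i\si_i'/N)$ shows that $H^\ep$ has covariance $N\xi_\ep(\langle\si,\si'\rangle)+O(1)$, where
\[
\xi_\ep(t)=\beta^2t^2/2+\ep(e^t-1-t-t^2/2).
\]
For $\ep>0$ we use $\xi=\xi_\ep$ in \eqref{eq:pde} and \eqref{eq:parisi}. In Definitions \ref{def:tilt} and \ref{def:se} we then take
\begin{equation}\label{eq:Xep}
X_t=B+\beta W_t+W'_{\xi_\ep'(t)-\beta^2t},
\end{equation}
where, under the reference measure, $W'$ is a Brownian motion independent of $(S,W,Z_0,Z_1,\dots)$. We suppress $\ep$ in the limiting objects until Section \ref{sec:remove}. We need four known results.

\begin{enumerate}
\item[(F1)] \cite{AC1,AC2,Chen,JT} We have $\Phi_\nu\ge0$, $|\partial_x\Phi_\nu|\le1$ and $0\le\partial_x^2\Phi_\nu\le1$. The functions $\Phi_\nu$ and $\partial_x\Phi_\nu$ are continuous in $(t,x)$, and they depend continuously on $(\ep,\nu)$, uniformly in $(t,x)$. For each $\ep$, the minimizer $\mu$ of $\mathcal P$ is unique and satisfies \eqref{eq:self}.

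\item[(F2)] \cite{Tal,Pan14} For each $\ep\ge0$, $N^{-1}\E\log\mathcal Z\to\min\mathcal P$.

\item[(F3)] \cite[Sections 2.4 and 3.7]{PanBook} In a mixed $p$-spin model in which every $p\ge2$ is present, the overlap array converges in law to $\mathrm{RPC}(\mu)$. Here $\mathrm{RPC}(\nu)$ is the law of the overlap array of the Ruelle probability cascade with overlap distribution $\nu$, with diagonal entries set to one. This law depends continuously on $\nu$.

\item[(F4)] \cite{BS,PT} Let $\nu$ have support $0<q_0<\dots<q_r<1$, and put $\zeta_l=\nu([0,q_{l-1}])$. Let $(v_\gamma)_{\gamma\in\mathbb N^r}$ be the cascade weights with parameters $\zeta_1,\dots,\zeta_r$. Leaves drawn from these weights realize $\mathrm{RPC}(\nu)$, the overlap being $q_l$ when the last common ancestor has depth $l$. Independently attach to the leaves copies $X^\gamma$ of $(X_{q_0},\dots,X_{q_r})$, which share their increments up to the last common ancestor and have independent increments afterwards.

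Now draw two leaves with weights proportional to $v_\gamma\exp\Phi_\nu(q_r,X^\gamma_{q_r})$. Their overlap has law $\nu$. Given the overlap, their paths are two copies of one Markov chain, equal up to that level and conditionally independent afterwards. This chain has density
\[
\exp\Big(\sum_{l=1}^r\zeta_l\{\Phi_\nu(q_l,X_{q_l})-\Phi_\nu(q_{l-1},X_{q_{l-1}})\}\Big)
\]
with respect to the Gaussian path, and $\partial_x\Phi_\nu(q_l,X_{q_l})$ is a martingale for it.
\end{enumerate}

Errors of order $O(1)$ in the covariances do not affect (F2) or (F3). For (F2) this follows from Gaussian interpolation. The proof of (F3) uses only Gaussian concentration and integration by parts, (F2), and differentiability of the limit in each $p$-spin coefficient. These give the overlap moments and the Ghirlanda--Guerra identities \cite{Pan10} for the functions $t^p$, $p\ge2$. Together with the constants, these functions span a dense subspace of $C[-1,1]$, so the identities determine the array \cite{Pan13}.

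\subsection{Concentration given the spins}

\begin{lemma}\label{lem:conc}
Fix $\ep\in[0,1]$. For a bounded Lipschitz $\psi$, let $F_N=N^{-1}\sum_i\psi(\si_i^1,\si_i^2,y_i^0,\dots,y_i^k)$.
\begin{enumerate}
\item[(a)] There are deterministic, uniformly bounded and equicontinuous functions $\varphi_N$ on $[-1,1]$ such that $F_N-\varphi_N(R_{12})\to0$ in $\PP^\ep$-probability.
\item[(b)] If $\psi$ does not depend on its second argument, there are constants $a_N$ with the following property. For each $\delta>0$ there is $c>0$ such that $\PP^\ep(|F_N-a_N|>\delta)\le e^{-cN}$ for large $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=2$ in (a) and $n=1$ in (b), and write $\boldsymbol\si=(\si^1,\dots,\si^n)$. Replace $A$ in $F_N$ by its Frobenius projection onto the convex set of symmetric matrices with norm at most $3$, and call the result $\tilde F(g,\boldsymbol\si)$. It equals $F_N$ when $\|A\|\le3$. Since $\|u^l\|\le C\sqrt N$, induction along \eqref{eq:iter} gives
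\begin{equation}\label{eq:lip}
|\tilde F(g,\boldsymbol\si)-\tilde F(g',\boldsymbol\si')|\le CN^{-1/2}\|g-g'\|+C\sqrt d ,
\end{equation}
where $d$ is the fraction of sites at which $\boldsymbol\si$ and $\boldsymbol\si'$ differ.

Write the random part of $\sum_{a\le n}H^\ep(\si^a)$ as $g\cdot\lambda(\boldsymbol\si)$. Given $\boldsymbol\si$, the density of $g$ is proportional to
\begin{equation}\label{eq:post}
\exp\big(-\|g\|^2/2+g\cdot\lambda-n\log\mathcal Z(g)\big)
\end{equation}
with $\lambda=\lambda(\boldsymbol\si)$. As $\log\mathcal Z$ is convex, \eqref{eq:post} is $1$-strongly log-concave for every vector $\lambda$. Under such a law, an $L$-Lipschitz function $F$ satisfies \cite{BGL}
\begin{equation}\label{eq:herbst}
\Var F\le L^2,\qquad \log\E e^{t(F-\E F)}\le t^2L^2/2 .
\end{equation}
Hence $\phi_N(\boldsymbol\si):=\E^\ep[\tilde F\mid\boldsymbol\si]$ satisfies $\PP^\ep(|\tilde F-\phi_N|>\delta)\le2e^{-N\delta^2/C}$.

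The covariance of $H^\ep$ gives $\|\lambda(\boldsymbol\si)-\lambda(\boldsymbol\si')\|^2\le CNd$. Move $\lambda$ along the segment between these two vectors. The derivative of the mean of $\tilde F(\cdot,\boldsymbol\si)$ under \eqref{eq:post} is its covariance with $g\cdot(\lambda(\boldsymbol\si')-\lambda(\boldsymbol\si))$. By \eqref{eq:herbst} this is at most $C\sqrt d$ in absolute value. With \eqref{eq:lip} we get
\[
|\phi_N(\boldsymbol\si)-\phi_N(\boldsymbol\si')|\le C\sqrt d .
\]
Also $\phi_N$ is invariant under permutations of the sites. For $n=1$ it is therefore a function of the magnetization $\langle\si^1,\mathbf1\rangle$. For $n=2$ it is a function of the two magnetizations and $R_{12}$, since these determine the frequencies of the four sign patterns linearly. In both cases this function is $\frac12$-H\"older, uniformly in $N$. Extend it to $[-1,1]$ or $[-1,1]^3$ with the same constant.

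It remains to show that the magnetization concentrates. The limit $\min\mathcal P$ is convex in $B$. By (F1) it is also a minimum of functions of $B$ with second derivative at most one. Hence it is differentiable in $B$, with derivative $m_*$, say. Displaying the dependence of $\mathcal Z$ on the field, the Gibbs probability of $\{\pm(\langle\si,\mathbf1\rangle-m_*)>\delta\}$ is at most
\[
\exp\big(\log\mathcal Z_{B\pm t}-\log\mathcal Z_B\mp tNm_*-tN\delta\big),\qquad t>0 .
\]
Take $t$ small, and use (F2) and Gaussian concentration of $\log\mathcal Z$. This shows that the event has exponentially small $\PP^\ep$-probability. Both claims follow by evaluating $\phi_N$ at magnetization $m_*$.
\end{proof}

\subsection{A cascade identity}

Let $(R_{ab})\sim\mathrm{RPC}(\nu)$. Given this array, let $(x_a)_{a\ge1}$ be Gaussian with mean $B$ and covariances $\xi_\ep'(R_{ab})$. Fix continuous functions $c,\chi$ on $[0,1]$, a number $c_*$, a sign $s$, and $j\in\{0,1\}$. With $e_0=2\cosh$ and $e_1=2\sinh$, define
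\[
\Lambda_n(\nu)=\E\,\frac{e^{s(x_1+c_*)}\,e_j(x_2+c(R_{12}))\,\chi(R_{12})}{\big(n^{-1}\sum_{b=3}^{n+2}e_0(x_b+c(R_{1b}))\big)^2}.
\]

\begin{lemma}\label{lem:cascade}
With $X$ as in \eqref{eq:Xep}, under the reference measure,
\[
\lim_{n\to\infty}\Lambda_n(\nu)=\E\bigg[e^{s(X_1+c_*)-\int\Phi_\nu(t,X_t+c(t))\nu(dt)}\int\big(\partial_x\Phi_\nu(t,X_t+c(t))\big)^j\chi(t)\,\nu(dt)\bigg].
\]
\end{lemma}

\begin{proof}
The terms in the denominator are exchangeable, at least $2$, and bounded in $L^2$. So $\Lambda_n(\nu)$ converges at rate $O(n^{-1/2})$, uniformly in $\nu$. By (F1) and (F3), both sides are continuous in $\nu$. We may therefore take $\nu$ as in (F4).

Realize $x_a$ as the end of the path of the $a$-th sampled leaf, plus an independent normal increment of variance $\xi_\ep'(1)-\xi_\ep'(q_r)$. Write $(X_{q_0},\dots,X_{q_r},X_1)$ for the path of the first sample, so that $X_1=x_1$.

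First let $c=0$ and $c_*=0$. We show that the identity holds even with an extra factor $F(X_{q_0},\dots,X_{q_r},X_1)$ on both sides, for $F$ of at most exponential growth. The average in the denominator converges to $\sum_\gamma v_\gamma\exp\Phi_\nu(q_r,X^\gamma_{q_r})$. So the left side is the expectation of
\[
F\,e^{sX_1-\Phi_\nu(q_r,X_{q_r})}\ e_j(x_2)\,e^{-\Phi_\nu(q_r,X'_{q_r})}\ \chi(R_{12})
\]
for two leaves drawn from the tilted weights of (F4), where $X'$ is the second path. Integrating the last increment of $x_2$ turns $e_j(x_2)e^{-\Phi_\nu(q_r,X'_{q_r})}$ into $(\partial_x\Phi_\nu(q_r,X'_{q_r}))^j$. Given the first path and $R_{12}=q_l$, this has mean $(\partial_x\Phi_\nu(q_l,X_{q_l}))^j$ by (F4). Summation by parts shows that the density in (F4), multiplied by $e^{-\Phi_\nu(q_r,X_{q_r})}$, equals $\exp(-\int\Phi_\nu(t,X_t)\nu(dt))$. This proves the claim.

The Gaussian vector $(X_{q_0},\dots,X_{q_r},X_1)$ is nondegenerate. So it has a centered affine function $L$ with $\Cov(L,X_{q_l})=c(q_l)$ for all $l$ and $\Cov(L,X_1)=c_*$. Given leaves drawn from the untilted weights, $x_b-X_{R_{1b}}$ is independent of the first path for $b\ge2$. Hence $\Cov(L,x_b)=c(R_{1b})$. Take $F=e^{L-\Var(L)/2}$ and apply \eqref{eq:shift} on both sides.
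\end{proof}

\subsection{Removing one site}

Let $\bar\si$ and $\bar A$ be $\si$ and $A$ with site $N$ deleted, and let $a=(A_{Nj})_{j<N}$. Then
\[
H^\ep(\si)=\bar H(\bar\si)+\si_N\,x(\bar\si),
\]
where $(a,x)$ is independent of $(\bar A,\bar H)$. The Gaussian field $x$ has mean $B$ and covariance $\xi_\ep'(\langle\bar\si,\bar\si'\rangle)+O(1/N)$. It is the sum of $\beta a^\top\bar\si$ and a field independent of $a$.

Let $\bar G$ denote the Gibbs average for $\bar H$. Let $\bar\PP$ be the law under which $g$ is standard Gaussian, the $\bar\si^b$ are sampled from $\bar G$, and the $\si_N^b$ are independent uniform signs. For $g$ and the first $n$ samples,
\begin{equation}\label{eq:rn}
\frac{d\PP^\ep}{d\bar\PP}=\prod_{b=1}^n\frac{2\exp(\si_N^b\,x(\bar\si^b))}{\bar G(2\cosh x)} .
\end{equation}
By Jensen's inequality, this density and its inverse are bounded in $L^2(\bar\PP)$. So for functions of $g$ and finitely many samples, the notation $o_P(1)$ has the same meaning under both laws.

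Consider the \emph{forced} iteration, in which $y^l=Au^l+b^l$ for given vectors $b^l$. Let $J_{kl}=\partial u^k/\partial b^l$ at $b=0$, and put $\alpha^N_{kl}=N^{-1}\tr J_{kl}$ for $l<k$. Write $u^l(\theta),y^l(\theta)$ for the iterates when $b^l$ equals $\theta_l$ at site $N$ and zero elsewhere. Bars denote the corresponding objects for $(\bar A,\bar\si)$. Set $z_l=a^\top\bar u^l$, with $\bar u^l$ unforced.

\begin{lemma}\label{lem:site}
On $\{\|A\|\le3\}$, the first $N-1$ coordinates of $u^k$ and $y^k$ are within Euclidean distance $C$ of $\bar u^k$ and $\bar y^k$. Moreover, uniformly in $\theta$,
\begin{equation}\label{eq:site}
y_N^k(\theta)=\theta_k+z_k+\sum_{l<k}\alpha^N_{kl}\,u^l_N(\theta)+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\|A\|\le3$, so that $\|\bar A\|,\|a\|\le3$. The forced iterates are $C$-Lipschitz in $b$. Their Jacobians at $b=0$ are fixed polynomials in $A$ and in diagonal matrices whose entries are first derivatives of the $f_l$. In particular they have bounded norm. Let $\dot y^l$ be the linear part of $y^l$ in $b$. Coordinatewise Taylor expansion and induction on $k$ give
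\begin{equation}\label{eq:taylor}
\Big\|u^k|_b-u^k|_0-\sum_{l<k}J_{kl}b^l\Big\|\le C\max_{l<k}\|\dot y^l\|_4^2 ,
\end{equation}
where $\|\cdot\|_4$ is the $\ell^4$ norm. The same statements hold with bars.

The first $N-1$ coordinates of the $\theta$-forced iteration follow the barred iteration exactly, with forcing $\bar b^l=u_N^l(\theta)\,a$. The scalars $u_N^l(\theta)$ are bounded. Taking $\theta=0$ proves the first claim. It follows that each factor of $J_{kl}$ is within $C$ of its barred version, padded with zeros, in Frobenius norm. Hence $|\tr J_{kl}-\tr\bar J_{kl}|\le C\sqrt N$.

Under $\bar\PP$, the vector $a$ has independent $N(0,1/N)$ entries and is independent of every barred Jacobian $L$ at zero forcing. On $\{\|\bar A\|\le3\}$, the conditional variance of $a^\top La$ and the conditional mean of $\|La\|_4^4$ are at most $C/N$. Thus
\[
a^\top La=N^{-1}\tr L+o_P(1),\qquad\|La\|_4=o_P(1).
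\]
Now insert the barred form of \eqref{eq:taylor} into the identity $y_N^k(\theta)=\theta_k+a^\top\bar u^k|_{\bar b}$.
\end{proof}

\subsection{State evolution in the perturbed model}

\begin{prop}\label{prop:pert}
Let $\ep>0$. For every $k\ge0$ the following hold under $\PP^\ep$.
\begin{enumerate}
\item[(i)] For $l<k'<k$, we have $\alpha^N_{k'l}\to\alpha_{k'l}$ in probability.
\item[(ii)] For bounded continuous $\psi,\chi$ and $j\in\{0,1\}$,
\[
\E^\ep\big[\psi(\si_N^1,y_N^0,\dots,y_N^{k-1})(\si_N^2)^j\chi(R_{12})\big]\to\int\EQ\big[\psi(S,Y_0,\dots,Y_{k-1})M_t^j\big]\chi(t)\,\mu(dt).
\]
\end{enumerate}
\end{prop}

By exchangeability of the sites and Lemma \ref{lem:conc}(b), statement (ii) implies that for bounded Lipschitz $\psi$,
\begin{equation}\label{eq:lln}
\frac1N\sum_i\psi(\si_i,y_i^0,\dots,y_i^{k-1})\to\EQ\,\psi(S,Y_0,\dots,Y_{k-1})\quad\text{in $\PP^\ep$-probability}.
\end{equation}

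\begin{proof}
We use induction on $k$. For $k=0$, (i) is empty and (ii) is the computation of Step 3 below with $\lambda=0$, which does not use Steps 1 and 2. In particular $R_{12}\wto\mu$. Assume now that (i) and (ii) hold for $k$.

\emph{Step 1: inner products.} Let $l,l'\le k$. The entries $u_i^l$ are bounded Lipschitz functions of $(\si_i,y_i^0,\dots,y_i^{k-1})$, so \eqref{eq:lln} gives
\begin{equation}\label{eq:gram1}
\langle u^l,u^{l'}\rangle=\EQ[U_lU_{l'}]+o_P(1).
\end{equation}
Let $c_l$ be a continuous function on $[-1,1]$ that equals $\EQ[U_lM_t]$ for $t\in K$. By (ii) and exchangeability, $\E^\ep[\langle u^l,\si^2\rangle\chi(R_{12})]\to\int c_l\chi\,d\mu$ for all continuous $\chi$. Apply Lemma \ref{lem:conc}(a) to $\langle u^l,\si^2\rangle$. Every uniform subsequential limit of the functions $\varphi_N$ must then equal $c_l$ on $K$. By the Arzel\`a--Ascoli theorem,
\begin{equation}\label{eq:gram2}
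\langle u^l,\si^b\rangle=c_l(R_{1b})+o_P(1),\qquad b\ge2 .
\end{equation}
By Lemma \ref{lem:site} and \eqref{eq:rn}, both \eqref{eq:gram1} and \eqref{eq:gram2} also hold under $\bar\PP$ for the barred vectors.

\emph{Step 2: the coefficients $\alpha^N_{kl}$.} Write $z=(z_0,\dots,z_{k-1})$. By (i) and \eqref{eq:site} for the indices below $k$,
\[
u_N^k(\theta)=\mathcal U_k(\si_N,z+\theta)+o_P(1).
\]
On $\{\|A\|\le3\}$, both $u_N^k(\theta)$ and $\mathcal U_k(\si_N,z+\theta)$ differ from their first order expansions at $\theta=0$ by at most $C\|\theta\|^2$. For the former this is \eqref{eq:taylor}. Compare difference quotients, letting first $N\to\infty$ and then $\theta\to0$. This gives
\[
(J_{kl})_{NN}=\partial_{z_l}\mathcal U_k(\si_N,z)+o_P(1).
\]
By the chain rule, $\partial_{z_l}\mathcal U_k$ is a polynomial in the first derivatives of $f_1,\dots,f_k$. It can therefore be written as a bounded Lipschitz function $\Delta_{kl}$ of $(S,Y_0,\dots,Y_{k-1})$. By \eqref{eq:site} at $\theta=0$, the right side above equals $\Delta_{kl}(\si_N,y_N^0,\dots,y_N^{k-1})+o_P(1)$. These quantities are bounded on $\{\|A\|\le3\}$ and the sites are exchangeable, so we may average over sites. Then \eqref{eq:lln} gives $\alpha^N_{kl}\to\EQ\Delta_{kl}=\alpha_{kl}$. This is (i) for $k+1$.

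\emph{Step 3: the cavity fields.} Now write $z=(z_0,\dots,z_k)$, $Z=(Z_0,\dots,Z_k)$ and $x_b=x(\bar\si^b)$. Fix $\lambda\in\R^{k+1}$ and a sign $s$. Site $N$ changes $R_{12}$ by $O(1/N)$. Summing \eqref{eq:rn} over the last spins therefore gives
\begin{equation}\label{eq:laplace}
\E^\ep\big[e^{\lambda\cdot z}\mathbf1\{\si_N^1=s\}(\si_N^2)^j\chi(R_{12})\big]=\bar\E\,\frac{e^{\lambda\cdot z}e^{sx_1}e_j(x_2)\chi(R_{12})}{\bar G(2\cosh x)^2}+o(1).
\end{equation}
Replacing $\bar G(2\cosh x)$ by $n^{-1}\sum_{b=3}^{n+2}e_0(x_b)$ changes the right side by $O(n^{-1/2})$, uniformly in $N$.

Condition on $\bar A$, $\bar H$ and the barred samples. Under $\bar\PP$, the vector $(z,x_1,\dots,x_{n+2})$ is then Gaussian with uniformly bounded covariances, and
\[
\Cov(z_l,z_{l'})=\langle\bar u^l,\bar u^{l'}\rangle,\qquad\Cov(z_l,x_b)=\beta\langle\bar u^l,\bar\si^b\rangle .
\]
Remove the factor $e^{\lambda\cdot z}$ by \eqref{eq:shift}. Then use Step 1, and (F3) for $\bar H$. Letting $N\to\infty$ and then $n\to\infty$ shows that \eqref{eq:laplace} converges to $e^{\Var(\lambda\cdot Z)/2}\lim_n\Lambda_n(\mu)$, with
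\[
c=\beta\sum_l\lambda_lc_l,\qquad c_*=\beta\sum_l\lambda_l\,\EQ[U_lS].
\]
By \eqref{eq:self} and \eqref{eq:cov}, we have $c(t)=\Cov(\lambda\cdot Z,X_t)$ on $K$ and $c_*=\Cov(\lambda\cdot Z,X_1)$ under the reference measure. Lemma \ref{lem:cascade} and \eqref{eq:shift} now identify the limit of \eqref{eq:laplace} as
\[
\E\Big[e^{\lambda\cdot Z}e^{sX_1-\int\Phi(t,X_t)\mu(dt)}\int M_t^j\chi(t)\,\mu(dt)\Big]=\int\EQ\big[e^{\lambda\cdot Z}\mathbf1\{S=s\}M_t^j\big]\chi(t)\,\mu(dt).
\]
Take $\chi\ge0$, and add or subtract the cases $j=0$ and $j=1$. This gives convergence of Laplace transforms of finite positive measures on $\R^{k+1}$. Hence $e^{\lambda\cdot z}$ may be replaced by any bounded continuous function of $z$.

Finally, by \eqref{eq:site} at $\theta=0$ and Step 2, the vector $(y_N^0,\dots,y_N^k)$ is, up to $o_P(1)$, the image of $(\si_N,z)$ under the continuous map that sends $(S,Z)$ to $(Y_0,\dots,Y_k)$. This proves (ii) for $k+1$.
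\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:remove}

On $\{\|A\|\le3\}$ we have $\|y^l\|^2\le CN$. For each $\delta'>0$, a continuous function of linear growth is within $\delta'(1+\|y\|^2)$ of a bounded Lipschitz function. So we may assume that $\psi$ is bounded and Lipschitz. Let $F_N$ be the empirical average in the theorem. Let $a(\ep)$ be the value of $\EQ\psi(S,Y_0,\dots,Y_k)$ in the model with parameter $\ep$.

\emph{Continuity at $\ep=0$.} By (F1), every limit point of the Parisi measures $\mu_\ep$ minimizes \eqref{eq:parisi} for $\ep=0$. Hence $\mu_\ep\to\mu_0$, and the corresponding $\Phi$ and $\partial_x\Phi$ converge uniformly.

The Gaussian laws of $(W,Z_0,\dots,Z_k)$ are tight and the coefficients $\alpha_{ll'}$ are bounded. Pass to a subsequence along which all of them converge. The densities \eqref{eq:D} then converge jointly with these variables. They are uniformly integrable because $D\le2e^{|X_1|}$. Every $t\in\operatorname{supp}\mu_0$ is a limit of points $t_\ep\in\operatorname{supp}\mu_\ep$. So \eqref{eq:cov} and \eqref{eq:Y} pass to the limit, which therefore satisfies Definition \ref{def:se} for $\ep=0$. That definition determines the law, so $a(\ep)\to a(0)$.

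\emph{Comparison of the two models.} Regard $\PP^\ep$ and $\PP^0$ as laws of $(g,\si)$. Their relative entropy is
\[
\mathrm{KL}(\PP^\ep\,|\,\PP^0)=\sqrt\ep\,\E^\ep H'(\si)-\E\log\sum_\si G_N(\si)e^{\sqrt\ep H'(\si)}\le C\ep N .
\]
Indeed, the subtracted term is nonnegative by Jensen's inequality. Gaussian integration by parts bounds the first term by $2\ep\max_\si\Var H'(\si)$.

Fix $\delta>0$. Take $a_N$ and $c$ from Lemma \ref{lem:conc}(b) with $\ep=0$, and let $E_N=\{|F_N-a_N|>\delta\}$. The entropy inequality gives, for large $N$,
\[
\PP^\ep(E_N)\le\frac{\mathrm{KL}(\PP^\ep\,|\,\PP^0)+\log2}{\log(1/\PP^0(E_N))}\le\frac{C\ep N+\log2}{cN}.
\]
For small $\ep>0$ and large $N$ this is at most $1/2$. By \eqref{eq:lln}, $F_N\to a(\ep)$ in $\PP^\ep$-probability. Hence $\limsup_N|a_N-a(\ep)|\le\delta$. Letting $\ep\to0$ and then $\delta\to0$ gives $a_N\to a(0)$. Lemma \ref{lem:conc}(b) with $\ep=0$ completes the proof. \qed

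\section{Proofs of the applications}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Almost surely, $\|A\|\le3$ for large $N$, $\max_{i,j}|A_{ij}|\to0$, and
\begin{equation}\label{eq:squares}
\sup_{x,x'\in[-1,1]^N}\Big|\frac1N\sum_{i,j}A_{ij}^2x_ix_j'-\langle x,\mathbf1\rangle\langle x',\mathbf1\rangle\Big|\to0 .
\end{equation}
For \eqref{eq:squares}, the supremum is attained at one of $4^N$ pairs of sign vectors. For each pair, Bernstein's inequality bounds the probability of a fixed deviation by $e^{-cN^2}$. The bounds in Theorem \ref{thm:main} are summable. So, almost surely, each of the finitely many empirical averages used below converges in $G_N$-probability. Fix such a sequence $(A_N)$, and let $\E_N$ denote expectation under $G_N$.

Regard $\tau$ and $v$ as functions of $y$, and define
\[
p(y)=w(y)v(y),\qquad r(s,y)=\partial_y\big[w(y)(s-\tau(y))\big]=w'(y)(s-\tau(y))-\beta p(y).
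\]
Since $\beta>0$, the function $v$ decays exponentially. Hence $p$ is bounded and $r$ satisfies Assumption \ref{as:f}. A subscript $i$ means evaluation at $(\si_i,m_i)$, and $r'=\partial_yr$.

For a function $F$ of $\si$, put $\partial_iF=(F|_{\si_i=1}-F|_{\si_i=-1})/2$. The conditional mean of $(\si_i-\tau_i)F$ given the other spins is $v_i\partial_iF$. Write $T=T_N(w)$. As $w_i$ does not depend on $\si_i$,
\begin{equation}\label{eq:stein}
\E_N[Te^{\mathrm itT}]=N^{-1/2}\sum_i\E_N\big[p_i\,\partial_ie^{\mathrm itT}\big].
\end{equation}
Taylor expansion of each term of \eqref{eq:T} around $m_j$ gives
\[
\sqrt N\,\partial_iT=w_i+\sum_jA_{ij}r_j-\si_i\sum_jA_{ij}^2r'_j+O\Big(\sum_j|A_{ij}|^3\Big).
\]
Because $\sum_jA_{ij}^2\le9$, the error is uniformly $o(1)$. The bound $\|A\|\le3$ also gives $\sum_i(\partial_iT)^2\le C$. Since $\partial_ie^{\mathrm itT}=\mathrm ite^{\mathrm itT}\partial_iT+O(t^2(\partial_iT)^2)$, identity \eqref{eq:stein} becomes
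\begin{equation}\label{eq:stein2}
\E_N[Te^{\mathrm itT}]=\mathrm it\,\E_N[\Gamma_Ne^{\mathrm itT}]+O(t^2N^{-1/2}),\qquad\Gamma_N:=N^{-1/2}\sum_ip_i\,\partial_iT .
\end{equation}
The variable $\Gamma_N$ is uniformly bounded. By \eqref{eq:squares},
\[
\Gamma_N=\langle p,w\rangle+\langle p,Ar\rangle-\langle p,\si\rangle\langle r',\mathbf1\rangle+o(1).
\]
Apply Theorem \ref{thm:main} with $k=1$ and $f_1=r$. Then $Y_1=Z_1+S\,\EQ r'$. Its second term cancels the product in the last display, so in $G_N$-probability
\[
\Gamma_N\to\EQ[w^2v]+\EQ[p(W_1)Z_1].
\]
Gaussian integration by parts under the reference measure, using \eqref{eq:D} and \eqref{eq:cov}, gives
\[
\EQ[p(W_1)Z_1]=\EQ[rS]\ \EQ[p'+\beta Sp]-\beta\int\EQ[rM_t]\,\EQ[pM_t]\,\mu(dt).
\]
Now $\EQ[S\mid X]=\tau$ and $v'=-2\beta\tau v$. Therefore
\[
\EQ[rS]=\EQ[p'+\beta Sp]=\EQ[(w'-\beta\tau w)v],\qquad\EQ[rM_t]=-\beta\,\EQ[pM_t].
\]
So $\Gamma_N\to\Gamma(w)$. By \eqref{eq:stein2}, the characteristic function $\hat\phi_N$ of $T$ satisfies $\hat\phi_N'(t)=-t\,\Gamma(w)\hat\phi_N(t)+o(1)$, locally uniformly in $t$. Integrating gives $\hat\phi_N(t)\to e^{-t^2\Gamma(w)/2}$.
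\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mple}]
Under $Q$, the variable $Y$ has a density and $v>0$. So $\mathcal A$ is positive definite. Let $\vartheta=(\beta,B)$. For $x\in\R^2$, we have $N^{-1/2}x\cdot\nabla\ell_N(\vartheta)=T_N(w)$ with $w(y)=x_1y+x_2$. For this $w$,
\[
\Gamma(w)=x^\top\mathcal Bx,\qquad\mathcal B:=\mathcal A+\eta\eta^\top+\beta^2\int\kappa_t\kappa_t^\top\,\mu(dt).
\]
Theorem \ref{thm:clt} for all rational $x$ shows that, almost surely, $N^{-1/2}\nabla\ell_N(\vartheta)\wto N(0,\mathcal B)$ under $G_N$.

By Theorem \ref{thm:main}, almost surely $-N^{-1}\nabla^2\ell_N(\vartheta)\to\mathcal A$ in $G_N$-probability. The third derivatives of $\ell_N/N$ are uniformly bounded near $\vartheta$, because $(1+|y|^3)\cosh^{-2}(\beta'y+B')$ is bounded there. Hence, for fixed $x$,
\[
\ell_N(\vartheta+x/\sqrt N)-\ell_N(\vartheta)=N^{-1/2}x\cdot\nabla\ell_N(\vartheta)-\tfrac12x^\top\mathcal Ax+o_P(1).
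\]
The function $\ell_N$ is concave. It is strictly concave unless all the $m_i$ are equal, which has probability tending to zero. The argmax lemma for concave processes \cite{HP} shows that a unique maximizer exists with probability tending to one, and that its rescaled error is $\mathcal A^{-1}N^{-1/2}\nabla\ell_N(\vartheta)+o_P(1)$. The limiting covariance is $\mathcal A^{-1}\mathcal B\mathcal A^{-1}$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ground}]
Let $\PP_\beta$ be the law of $(A,\si)$ at $B=0$. Let $\PP_\infty$ be its analogue with $\si$ uniform on $\{\pm\si^*\}$. For a $1$-Lipschitz $\psi$, put $F=N^{-1}\sum_i\psi(\si_im_i)$. This is $\sqrt{2/N}$-Lipschitz in $g=(g_{ij})_{i<j}$.

Given $\si$, the law of $g$ is $1$-strongly log-concave for every $\beta\le\infty$. For $\beta=\infty$ it is a Gaussian law restricted to a convex cone. By the symmetry $g_{ij}\mapsto\si_i\si_jg_{ij}$, the conditional law of $(\si_im_i)_{i\le N}$ does not depend on $\si$. So \eqref{eq:herbst} gives
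\begin{equation}\label{eq:subg}
\log\E_\beta\,e^{t(F-\E_\beta F)}\le t^2/N,\qquad0<\beta\le\infty .
\end{equation}

We next bound the relative entropy of $\PP_\infty$ with respect to $\PP_\beta$. Let $H(\si)=\si^\top A\si/2$. Gaussian integration by parts and the Gaussian maximal inequality give
\[
\frac{\beta N}2\big(1-\E_\beta R_{12}^2\big)=\E_\beta H(\si)\le\E H(\si^*)\le N .
\]
Hence $(1-\E_\beta|R_{12}|)/2\le1/\beta$. Let $\iota\in\{-1,1\}$ be a sign of $R_{12}$. Given $A$, the sample $\si^1$ is independent of $\si^2$, and it is determined by $\si^2$, $\iota$ and the signs $\iota\si_i^1\si_i^2$. A fraction $(1-|R_{12}|)/2$ of these signs is negative. Subadditivity of the Shannon entropy $\mathrm{Ent}$ and concavity of $h$ give
\[
\E\,\mathrm{Ent}(G_N)\le\log2+Nh(1/\beta),\qquad\beta\ge2 .
\]
Since $\si^*$ is a mode of $G_N$, we have $-\log G_N(\si^*)\le\mathrm{Ent}(G_N)$. Therefore
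\[
\mathrm{KL}(\PP_\infty\,|\,\PP_\beta)=-\E\log\big(2G_N(\si^*)\big)\le Nh(1/\beta).
\]
The variational formula for relative entropy and \eqref{eq:subg} now give
\[
|\E_\infty F-\E_\beta F|\le\inf_{t>0}\Big(\frac{Nh(1/\beta)}t+\frac tN\Big)=2\sqrt{h(1/\beta)} .
\]

For finite $\beta$, Theorem \ref{thm:main} and \eqref{eq:subg} give $\E_\beta F\to\int\psi\,d\pi_\beta$. So every limit point of $\E_\infty F$ is within $2\sqrt{h(1/\beta)}$ of $\int\psi\,d\pi_\beta$, for every $1$-Lipschitz $\psi$. By Kantorovich duality, $(\pi_\beta)$ is Cauchy in the $1$-Wasserstein distance as $\beta\to\infty$. Its limit $\pi_\infty$ satisfies the stated bound, and $\E_\infty F\to\int\psi\,d\pi_\infty$.

Almost sure convergence follows from \eqref{eq:subg} at $\beta=\infty$ and the Borel--Cantelli lemma, applied to a countable convergence determining family of $\psi$. Finally, by exchangeability, $\pi_\infty$ is the weak limit of the $\PP_\infty$-laws of $\si_1m_1\ge0$. Each of these is a linear image of a log-concave measure. So $\pi_\infty$ is log-concave and supported on $[0,\infty)$.
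\end{proof}

\end{document}
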